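# Minimax Rates for Smoothly Varying Graphical Models from Multiple High Dimensional Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sparse Gaussian graphical models that vary smoothly across $n$ subjects, each observed as a $d$ dimensional vector autoregression of length $T$. Qiu, Han, Liu and Caffo (2016) bounded the error of a kernel estimator in this model. We determine the minimax rate in high dimensions, up to constants depending only on the smoothness class. Suppose the covariance entries are Lipschitz and the target precision matrix has $s$ nonzero entries per column and $\ell_1$ norm at most $M$. The spectral norm rate is then $s\{M^{4/3}(\log d/N)^{1/3}+M^2/n\}$, for an explicit effective sample size $N$. For covariances of bounded norm, a polynomial time estimator attains this rate whenever consistency is possible. The size $N$ is reduced by the logarithm of a condition number bound, and we prove that this loss is unavoidable. We also treat Hölder smoothness, weak sparsity and graph recovery.

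# 1 Introduction

The conditional independence graph of a Gaussian vector is the support of its precision matrix. In brain imaging, every subject contributes a time series, and the graph changes with a covariate such as age. Pooling similar subjects lowers variance but creates bias, and serial dependence limits what each subject contributes.

Extending Zhou et al. (2010), Qiu et al. (2016) smooth the subjects' sample covariance matrices and apply the CLIME procedure of Cai et al. (2011). Let the columns of the target precision matrix lie in an $\ell_q$ ball of size $s$ and have $\ell_1$ norm at most $M$. Let $\Lambda$ and $\rho<1$ bound the spectral norms of the covariance and transition matrices. Their main theorem (Theorem 3.4 of arXiv:1311.0219) gives spectral norm error $O_P(s\,r_Q^{1-q})$, and recovers graphs whose edges have strength of order $r_Q$, where

$$r_Q=M^2\Big\{\Big(\frac{\xi\Lambda}{1-\rho}\Big)^{1/2}\Big(\frac{\log d}{nT}\Big)^{1/4}+n^{-2/(2+\eta)}\Big\}.\tag{1.1}$$

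Here $\xi\ge1$ is a ratio of variances and $\eta$ depends on the kernel, with $\eta=2$ in their example. For independent observations they obtain the exponent $1/3$ in place of $1/4$.

Related bounds for dependent data appear in Chen et al. (2013), Basu and Michailidis (2015), Greenewald et al. (2017), Shu and Nan (2019) and Xu et al. (2020). With the quadratic form inequalities used in that literature, reaching the exponent $1/3$ under dependence is routine. The CLIME analysis still carries the factor $M^2$, and Shu and Nan (2019) show its optimality only for bounded $M$. Lu et al. (2018) obtain minimax rates for time-varying graphs from independent observations. Cai et al. (2016) find the optimal dependence on $M$ for one i.i.d. sample with bounded condition number. Li and Xia (2026) give a frequency domain analogue of (1.1), which retains both the fourth root and $M^2$.

In this paper we show that, for Lipschitz covariance entries, the correct replacement for $r_Q$ is

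$$r\asymp M^{4/3}\Big(\frac{\log d}{N}\Big)^{1/3}+\frac{M^2}{n},\qquad N=n\Big(1+\frac T\tau\Big),\qquad \tau=1+\frac{\log(2\Lambda M)}{\log(1/\rho)},\tag{1.2}$$

with $\tau=1$ if $\rho=0$. The power of $M$ in the stochastic term falls from $2$ to $4/3$, the dependence on $\Lambda$ becomes logarithmic, and $\xi$ and $\eta$ disappear. A matching lower bound shows that (1.2) is sharp jointly in $n,T,d,M,\Lambda$ and $\rho$. We also find the rates when the target is an observed subject, and when sparsity is assumed at every label.

Several ingredients are borrowed. The estimator uses the one-step correction of Janková and van de Geer (2015), which Li et al. (2023) also applied to CLIME. The prior in the lower bound is a signed version of the two-directional prior of Cai and Zhou (2012) and Cai et al. (2016). The error floor caused by the design parallels the one found by Cai and Yuan (2011) for functional data. The main new steps are a testing bound for Gaussian paths whose precision is a power series in the parameter, and an autoregression that hides long memory in a contractive transition matrix.

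Section 2 defines the model and the estimator. Section 3 states the results and Section 4 discusses their scope. All proofs are in the appendices.

# 2 The Model and Method

For a matrix $B$, let $\|B\|_2$ be its spectral norm, $\|B\|_1$ its largest absolute column sum, $\|B\|_{\max}$ its largest absolute entry and $\|B\|_F$ its Frobenius norm. The matrix $|B|$ holds the absolute values of the entries, and $e_j$ is the $j$th coordinate vector. We set $0^0=0$ in $\ell_q$ sums. Constants $c,C,C_0,\dots$ are positive and depend only on the smoothness parameters $\beta,L>0$ of Section 3. We put $g=\lceil\beta\rceil$ and assume $n\ge g$ and $d\ge3$.

## 2.1 Model

Subject $i$ has label $u_i=i/n$, for $i=1,\dots,n$, and different subjects are independent. Its observations $x_{i1},\dots,x_{iT}$ form a stationary Gaussian autoregression

$$x_{it}=A(u_i)x_{i(t-1)}+\epsilon_{it},\qquad x_{it}\sim N_d\{0,\Sigma(u_i)\},$$

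where $\epsilon_{it}$ is centered Gaussian and independent of the past. The matrix $\Sigma(u)$ is positive definite for all $u\in[0,1]$. Given $u_0\in[0,1]$, the targets are $\Omega=\Sigma(u_0)^{-1}$ and its support $\mathcal G$. More generally, we write $\Omega(u)=\Sigma(u)^{-1}$.

## 2.2 Method

Fix a bandwidth $h\in[1/n,1]$ and let $n_h=\max\{1,\lfloor nh/g\rfloor\}$. Split the $gn_h$ labels nearest to $u_0$ into $n_h$ arithmetic progressions, each with $g$ terms and step $n_h/n$. Let $w_i$ be $1/n_h$ times the Lagrange weight of $u_i$ for interpolating at $u_0$ from its progression. Set $w_i=0$ for the remaining labels. When $\beta\le1$, this simply averages the nearest subjects. Define

$$S=\sum_{i=1}^n w_i\widehat\Sigma_i,\qquad \widehat\Sigma_i=\frac1T\sum_{t=1}^Tx_{it}x_{it}^\top .$$

The pilot $\check\Omega$ is CLIME. Its $j$th column minimizes $\|v\|_1$ subject to $\|Sv-e_j\|_\infty\le\lambda$, and is zero if this is infeasible. We correct the pilot and then threshold:

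$$\widetilde\Omega=\check\Omega+\check\Omega^\top-\check\Omega^\top S\check\Omega,\qquad \widehat\Omega_{jk}=\widetilde\Omega_{jk}\,I(|\widetilde\Omega_{jk}|>\gamma).\tag{2.1}$$

The graph estimator $\widehat{\mathcal G}$ is the support of $\widehat\Omega$. The computation consists of $d$ linear programs and two matrix products.

# 3 Theoretical Properties

Let $\Lambda,M\ge1$, $0\le\rho<1$ and $0\le q<1$. These quantities and $s$ may vary with $(n,T,d)$. Let $\mathcal P(u_0)$ be the set of models satisfying the following conditions.

**(C1)** Each entry $f$ of $\Sigma(\cdot)$ satisfies $|f^{(l)}|\le L$ for $1\le l\le g-1$, and $|f^{(g-1)}(u)-f^{(g-1)}(u')|\le L|u-u'|^{\beta-g+1}$.

**(C2)** $\|\Sigma(u)\|_2\le\Lambda$ and $\|A(u)\|_2\le\rho$ for all $u$.

**(C3)** $\max_k\sum_j|\Omega_{jk}|^q\le s$ and $\|\Omega\|_1\le M$.

For $\beta=1$, the hypotheses of Qiu et al. (2016) imply these conditions. Their second derivative condition is not needed. With $N$ and $\tau$ as in (1.2), define

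$$h_*=\max\Big\{\Big(\frac{\log d}{M^2N}\Big)^{1/(2\beta+1)},\ \frac1n\Big\},\qquad r=M^2h_*^\beta.\tag{3.1}$$

Our first result controls $S$ directly along the columns of $\Omega$.

**Lemma 3.1.** *Assume (C1)–(C3). Suppose that $\varepsilon:=\{\log d/(Nh)\}^{1/2}\le1$ and $Mh^{\min(\beta,1)}\le1$. With probability at least $1-d^{-2}$,*

$$\|S-\Sigma(u_0)\|_{\max}\le C(\Lambda\varepsilon+h^\beta),\tag{3.2}$$

$$\|S\Omega-I\|_{\max}\le C(\sqrt{\Lambda M}\,\varepsilon+Mh^\beta),\qquad\|\Omega S\Omega-\Omega\|_{\max}\le C(M\varepsilon+M^2h^\beta).\tag{3.3}$$

*The bound (3.2) needs only (C1), (C2) and $\varepsilon\le1$, and it also holds with $\tau=1/(1-\rho)$.*

In the last bound, the noise is linear in $M$ and the bias is quadratic. The bandwidth $h_*$ balances the two, and the correction (2.1) transfers this bound to the estimator.

**Theorem 3.2.** *Suppose that*

$$s\,r^{1-q}\le1/\Lambda,\tag{3.4}$$

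*and, if $\beta>2$, that $Mh_*\le1$. Take $h=h_*$, $\lambda=C_1(\Lambda/M)^{1/2}r$ and $\gamma=C_2r$, for suitable constants $C_1,C_2$. For every $u_0\in[0,1]$ and every model in $\mathcal P(u_0)$, with probability at least $1-d^{-2}$,*

$$\|\widehat\Omega-\Omega\|_{\max}\le Cr,\qquad\|\widehat\Omega-\Omega\|_2\le\|\widehat\Omega-\Omega\|_1\le Cs\,r^{1-q}.$$

*On the same event, $\widehat{\mathcal G}=\mathcal G$ if every nonzero entry of $\Omega$ has magnitude at least $2\gamma$.*

The next theorem shows that the max norm, spectral norm and graph guarantees are all optimal. It applies, for example, to $u_0=0$ and to midpoints between labels.

**Theorem 3.3.** *Suppose that $\Lambda M\ge32$, $s\ge2M^q$, $d\ge(2nT\Lambda)^{C_0}$ for a large enough constant $C_0$, and $\min_i|u_i-u_0|\ge1/(4n)$. Every estimator $\bar\Omega$ satisfies*

$$\sup_{\mathcal P(u_0)}\mathbb P\big\{\|\bar\Omega-\Omega\|_2\ge c\min(s\,r^{1-q},1/\Lambda)\big\}\ge\tfrac15,$$

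$$\sup_{\mathcal P(u_0)}\mathbb P\big\{\|\bar\Omega-\Omega\|_{\max}\ge c\min(r,1/\Lambda)\big\}\ge\tfrac15.$$

*Moreover, every graph estimator fails with probability at least $1/5$ for some model in $\mathcal P(u_0)$ in which all nonzero entries of $\Omega$ have magnitude at least $c\min(r,1/\Lambda)$.*

In this setting, for bounded $\Lambda$ and $\beta\le2$, uniform spectral norm consistency is therefore possible if and only if $sr^{1-q}\to0$. In particular, (3.4) excludes no case in which consistency is possible. For $\beta=1$ and $q=0$, the necessary and sufficient conditions are

$$N\gg s^3M^4\log d\qquad\text{and}\qquad n\gg sM^2.$$

By comparison, (1.1) with $\eta=2$ requires $nT(1-\rho)^2\gg s^4M^8\log d$ and $n\gg s^2M^4$.

When (3.4) fails, the pilot still has a guarantee. Suppose that $\kappa:=[\Lambda^2\log d/\{n+nT(1-\rho)\}]^{\beta/(2\beta+1)}+n^{-\beta}\le1$, and take $h=\kappa^{1/\beta}$ and $\lambda=CM\kappa$. Then (3.2) and Lemma B.1 give max norm error $CM^2\kappa$ and $\ell_1$ error $Cs(M^2\kappa)^{1-q}$.

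Finally, we consider two variants of the problem.

**Theorem 3.4.** *(i) Let $u_0$ be an observed label $u_i$, and put $r_0=M[\log d/\{1+T(1-\rho)\}]^{1/2}$. Theorem 3.2, and Theorem 3.3 without its condition on $u_0$, hold with $\min(r,r_0)$ in place of $r$. When $r_0<r$, the estimator uses $S=\widehat\Sigma_i$.*

*(ii) Let $\beta\le1$, and restrict the class to models in which $\Omega(u)$ satisfies (C3) for every $u$. Theorems 3.2 and 3.3 hold with $\tau=1/(1-\rho)$, and the condition on $d$ can be weakened to $d\ge\max(nT,C_0)$.*

By part (i), pooling improves the minimax rate for an observed subject exactly when $r\ll r_0$. By part (ii), the factor $\log(2\Lambda M)$ is the exact price of assuming (C3) only at the target label.

# 4 Discussion

We have determined the minimax error, and the edge strength needed for graph recovery, in the model of Qiu et al. (2016). The results are theoretical, and we report no experiments.

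Their scope has some limits. As in that paper, the tuning parameters use the constants defining the class, although they do not use $s$ or $q$. The lower bounds concern high dimensions, and they match the upper bounds under the conditions of Theorem 3.2. For unobserved targets within $1/(4n)$ of a label, we prove only the upper bound. As in Cai et al. (2016), our least favorable precision matrices are close to $(M/2)I$. An additional constraint $\|\Omega\|_2\ll M$ would define a different minimax problem.

# A Proof of Lemma 3.1

We treat the bias and the fluctuation separately.

**Lemma A.1.** *The weights satisfy $\max_i|w_i|\le C/(nh)$ and $\sum_i|w_i|\le C$, and $w_i=0$ if $|u_i-u_0|>gh$. Under (C1), $\|\mathbb ES-\Sigma(u_0)\|_{\max}\le Ch^\beta$.*

*Proof.* The selected labels lie within $gn_h/n\le gh$ of $u_0$. Labels in one progression are at least $n_h/n$ apart, so each Lagrange weight has magnitude at most $g^{g-1}$. Together with $n_h\ge nh/(2g)$, this proves the first sentence. The weights reproduce polynomials of degree at most $g-1$, so Taylor's theorem gives the second. □

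Let $R_i(v)$ be the $T\times T$ covariance matrix of $(v^\top x_{it})_{t\le T}$. Its entry at lag $l\ge0$ is $v^\top A(u_i)^l\Sigma(u_i)v$.

**Lemma A.2.** *Suppose that $\varepsilon\le1$. Suppose also that, whenever $w_i\ne0$, $R_i(v)$ has diagonal entries at most $C$ and spectral norm at most $C\tau$. Then $|v^\top(S-\mathbb ES)v|\le C'\varepsilon$ with probability at least $1-4d^{-8}$.*

*Proof.* The variable has the law of $\sum_l\mu_l(Z_l^2-1)$, where the $Z_l$ are independent standard normals and the $\mu_l$ are the eigenvalues of $\bigoplus_iw_iR_i(v)/T$. Since $\operatorname{tr}R_i(v)\le CT$,

$$\|\mu\|_1\le C,\qquad\|\mu\|_\infty\le\frac{C\min(T,\tau)}{nhT}\le\frac{C}{Nh},\qquad\|\mu\|_2^2\le\frac C{Nh}.$$

For $\mu_l\ge0$, Lemma 1 of Laurent and Massart (2000) gives

$$\mathbb P\Big\{\Big|\sum_l\mu_l(Z_l^2-1)\Big|>2\|\mu\|_2\sqrt x+2\|\mu\|_\infty x\Big\}\le2e^{-x}.$$

Apply it to the positive and negative parts of $\mu$, with $x=8\log d$. □

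*Proof of Lemma 3.1.* We verify the hypothesis of Lemma A.2, bounding spectral norms by absolute row sums. For $v=e_j/\sqrt\Lambda$, the entry at lag $l$ has magnitude at most $\rho^l$. These bounds sum to $1/(1-\rho)\le1+1/\log(1/\rho)\le2\tau$.

For $v=\Omega e_j/\sqrt M$ we have $\|v\|_2^2\le\|v\|_1^2\le M$. If $w_i\neq0$, then

$$v^\top\Sigma(u_i)v\le\Omega_{jj}/M+M\|\Sigma(u_i)-\Sigma(u_0)\|_{\max}\le1+CMh^{\min(\beta,1)}\le C.$$

The entry at lag $l$ therefore has magnitude at most $C\min(1,\Lambda M\rho^l)$. Splitting the sum at $l=\lceil\log(\Lambda M)/\log(1/\rho)\rceil$ shows that it is at most $C\tau$.

Since $R_i(v\pm v')\preceq2R_i(v)+2R_i(v')$, Lemma A.2 applies to the at most $8d^2$ sums and differences of these $2d$ vectors. Polarization and a union bound give the terms in $\varepsilon$. Lemma A.1 and $\|\Omega\|_1\le M$ give the terms in $h^\beta$. Only the vectors $e_j/\sqrt\Lambda$ are used for (3.2), which proves the last assertion. □

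# B Proof of Theorem 3.2

The first step is deterministic. Its bounds on the pilot follow Cai et al. (2011).

**Lemma B.1.** *Assume (C3) and $\|S\Omega-I\|_{\max}\le\lambda$, and let $\Delta=\check\Omega-\Omega$. Then $\|\Delta\|_{\max}\le2M\lambda$, $\|\Delta\|_1\le4s(2M\lambda)^{1-q}$, and*

$$\|\widetilde\Omega-\Omega\|_{\max}\le\|\Omega S\Omega-\Omega\|_{\max}+8s\lambda(2M\lambda)^{1-q}.$$

*Proof.* The columns of $\Omega$ are feasible, so $\|\check\Omega e_j\|_1\le\|\Omega e_j\|_1\le M$. The identity $\Delta=\Omega(S\check\Omega-I)-(\Omega S-I)\check\Omega$ then gives $\|\Delta\|_{\max}\le t:=2M\lambda$.

Fix a column $j$ and let $E=\{k:|\Omega_{kj}|>t\}$, so that $|E|\le st^{-q}$. The comparison of $\ell_1$ norms yields

$$\|\Delta e_j\|_1\le2\sum_{k\in E}|\Delta_{kj}|+2\sum_{k\notin E}|\Omega_{kj}|\le4st^{1-q}.$$

Finally,

$$\widetilde\Omega-\Omega=(\Omega-\Omega S\Omega)-\Delta^\top(S\check\Omega-I)-(\Omega S-I)\Delta,$$

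and each of the last two terms has max norm at most $\lambda\|\Delta\|_1$. □

*Proof of Theorem 3.2.* Since $\Omega_{jj}\ge1/\Lambda$, we have $s\ge\Lambda^{-q}$. Thus (3.4) implies $r\le1/\Lambda\le1$, and so $h_*\le1$. By (3.1), $\varepsilon\le Mh_*^\beta=r/M\le1$. If $\beta\le2$, then $Mh_*^{\min(\beta,1)}\le Mh_*^{\beta/2}=\sqrt r\le1$.

Lemma 3.1 therefore applies. On its event, $\|\Omega S\Omega-\Omega\|_{\max}\le Cr$, and $\|S\Omega-I\|_{\max}\le\lambda$ for large $C_1$. Moreover,

$$s\lambda(M\lambda)^{1-q}\le C(\Lambda M)^{-q/2}\Lambda s\,r^{2-q}\le Cr$$

by (3.4). Lemma B.1 now gives $\|\widetilde\Omega-\Omega\|_{\max}\le\gamma/2$ for large $C_2$.

An entry that survives thresholding has $|\Omega_{jk}|>\gamma/2$, and one that does not has $|\Omega_{jk}|\le3\gamma/2$. This proves graph recovery. It also shows that

$$|\widehat\Omega_{jk}-\Omega_{jk}|\le\min(|\Omega_{jk}|,3\gamma/2)\le|\Omega_{jk}|^q(3\gamma/2)^{1-q}.$$

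Summing over a column gives the $\ell_1$ bound. The error matrix is symmetric, so its spectral norm is at most its $\ell_1$ norm. □

# C Proof of Theorem 3.3

We first prove a general testing bound, then construct the dynamics, and finally embed them in $\mathcal P(u_0)$.

Let $G_1,G_2,\dots$ be symmetric matrices of a common size, with $\|G_j\|_2\le6$ and $\|G_j\|_F^2\le m$. For symmetric $W\in\mathbb R^{3p\times3p}$ with $\|W\|_2\le1/100$, put

$$J(W)=I+\sum_{j\ge1}G_j\otimes W^j,\qquad P_W=N\{0,J(W)^{-1}\}.$$

We say that an experiment indexed by $W$ has *index $m$* if its data can be generated from one draw of such a $P_W$, by a possibly randomized map that does not depend on $W$. Taking direct sums shows that indices add over independent experiments. Replacing $W$ by $tW$ with $t\in[0,1]$ preserves the index, and $t=0$ gives index zero.

**Lemma C.1.** *There are absolute constants $c_0\le1/100$ and $p_0$ with the following property. Consider an experiment of index $m$, an integer $k$ and a number $a>0$ such that*

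$$p\ge p_0,\qquad1\le k\le p^{2/5},\qquad ka\le c_0,\qquad ma^2\le c_0\log p.$$

*Let $\mathcal W$ be the set of symmetric matrices with zero diagonal, entries in $\{0,\pm a\}$, and at most $k$ nonzero entries per column.*

*(a) Every estimator satisfies $\max_{W\in\mathcal W}\mathbb P(\|\bar W-W\|_2\ge ka/3)\ge1/4$.*

*(b) Every test among the matrices $a(e_1e_j^\top+e_je_1^\top)$, $2\le j\le3p$, has maximal error probability at least $1/2$.*

*Proof.* For the matrices in (b), $\mathrm{KL}(P_W\|P_0)\le C\|J(W)-I\|_F^2\le Cma^2$. Fano's inequality proves (b). We prove (a) in four steps.

*Step 1: the prior.* Let $W=\begin{pmatrix}0&B\\B^\top&0\end{pmatrix}$ with $B\in\mathbb R^{p\times2p}$. Draw the support of $B$ uniformly among patterns with exactly $k$ entries per row and at most $k$ per column. All nonzero entries of row $i$ equal $\varsigma_ia$, where the $\varsigma_i$ are independent uniform signs.

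Condition on all rows except the first. Then $W=W_0+\varsigma_1V$, where $V=e_1b^\top+be_1^\top$, $W_0e_1=0$ and $b_1=0$. The vector $b$ is $a$ times the indicator of a uniform $k$-subset of the columns that are not yet full. At most $p-1$ columns are full, so at least $p$ are available. With $\delta=ka$, we have $\|W_0\|_1,\|V\|_1\le\delta$.

Let $f_b,J_b$ be the density and precision of $P_{W_0+V}$, and let $f_0,J_0$ be those of $P_{W_0}$. Let $(b',V')$ be an independent copy of $(b,V)$. Gaussian integration gives

$$H(b,b'):=\log\int\frac{f_bf_{b'}}{f_0}=\frac12\log\frac{\det J_b\,\det J_{b'}}{\det J_0\,\det(J_b+J_{b'}-J_0)}.$$

*Step 2: expansion in words.* We have $J_b+J_{b'}-J_0=I+X$ with $X=\sum_\pi G_{|\pi|}\otimes\pi$. Here $\pi$ runs over nonempty words in $W_0,V,V'$ that do not contain both $V$ and $V'$, and $|\pi|$ is the length. The norms of the terms sum to at most $6\sum_{j\ge1}(3\delta)^j<1$. Hence the integral above is finite, and we may expand $\log\det(I+X)=\sum_l(-1)^{l-1}\operatorname{tr}(X^l)/l$ term by term.

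The other three determinants cancel all words that lack $V$ or lack $V'$. Each remaining word arises only from $l\ge2$, through at most $2^{|\pi|}$ factorizations. Also $|\operatorname{tr}(G_{j_1}\cdots G_{j_l})|\le m6^{l-2}$. Therefore

$$H(b,b')=\sum_{\pi\text{ containing }V\text{ and }V'}c_\pi\operatorname{tr}\pi,\qquad|c_\pi|\le m\,12^{|\pi|},$$

with coefficients that do not depend on $b$ or $b'$.

Substitute $V=e_1b^\top+be_1^\top$, and likewise for $V'$. Note that $e_1^\top W_0^jb=e_1^\top W_0^jb'=0$ and $e_1^\top W_0^je_1=I(j=0)$. It follows that $\operatorname{tr}\pi=0$ unless the total number of letters $V,V'$ is even. In that case $\operatorname{tr}\pi$ is a sum of at most two products. Each product pairs these letters into factors $y^\top W_0^jy'$ with $y,y'\in\{b,b'\}$, and the numbers $j+2$ sum to $|\pi|$. Each factor has magnitude at most $a\delta^{j+1}\le\delta^{j+2}$.

Write $H=H_e+H_o$, according to whether $V$ and $V'$ both occur an even or an odd number of times. A product in $H_e$ has at least two factors. A product in $H_o$ has a factor that pairs $b$ with $b'$. There are $3^\nu$ words of length $\nu$, and $36\delta\le1/2$. Hence, for an absolute constant $C$,

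$$|H_e|\le2m\sum_{\nu\ge4}36^\nu a^2\delta^{\nu-2}\le Cma^2,$$

$$|H_o|\le2m\sum_{\nu\ge2}36^\nu\sum_{j=0}^{\nu-2}\delta^{\nu-2-j}\,b^\top|W_0|^jb'\le Cm\,z^\top b',$$

where $z=\sum_{j\ge0}(36|W_0|)^jb$. This vector is nonnegative, with $\|z\|_\infty\le2a$ and $\|z\|_1\le2ka$.

*Step 3: the two mixtures are close.* Let $\bar f_\pm=\mathbb E_bf_{\pm b}$. Changing the sign of $b$ or of $b'$ preserves $H_e$ and negates $H_o$. By Cauchy–Schwarz,

$$\|\bar f_+-\bar f_-\|_{L^1}^2\le\int\frac{(\bar f_+-\bar f_-)^2}{f_0}=4\,\mathbb E\big(e^{H_e}\sinh H_o\big)\le4e^{Cma^2}\,\mathbb E\big(e^{Cmz^\top b'}-1\big).$$

By Maclaurin's inequality, the mean product of positive numbers over $k$-subsets is at most the $k$th power of their mean. Convexity gives $e^{Cmaz_l}-1\le z_le^{2Cma^2}/(2a)$. Thus

$$\mathbb E_{b'}e^{Cmz^\top b'}\le\Big(1+\frac kp\,e^{2Cma^2}\Big)^k.$$

Choose $c_0$ so that $2Cc_0\le1/10$. The squared $L^1$ distance is then at most $4p^{1/20}\{\exp(p^{-1/10})-1\}$, which tends to zero. For $p\ge p_0$, the total variation distance is at most $1/8$.

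*Step 4: conclusion.* The same argument applies to each row, so every estimate of $\varsigma_i$ errs with probability at least $7/16$. Let $v$ be the indicator of the last $2p$ coordinates, so that $(Wv)_i=\varsigma_ika$ for $i\le p$. Estimate $\varsigma_i$ by the sign of $(\bar Wv)_i$.

The fraction of errors has mean at least $7/16$, so it is at least $1/4$ with probability at least $1/4$. On that event, $\|\bar W-W\|_2^2\ge(p/4)(ka)^2/(2p)=(ka)^2/8$. □

The next construction produces the logarithm in $\tau$. Put $Q=2\Lambda M\ge64$ and $\sigma^2=2/M$.

**Lemma C.2.** *Let $\ell$ be an integer with $1\le\ell\le(\tau-1)/8$. For symmetric $W$ with $\|W\|_2\le\min(1/Q,1/100)$, there is a stationary Gaussian autoregression of order one in $\mathbb R^{3p\ell}$ with the following properties.*

*(a) Its transition matrix has spectral norm at most $\rho$.*

*(b) Its covariance $\Gamma(W)$ is positive definite, has leading block $\sigma^2(I+W)^{-1}$, and satisfies $\|\Gamma(W)\|_2\le\Lambda$. The first $g$ derivatives of $t\mapsto\Gamma(tW)$ on $[0,1]$ have spectral norm at most $C\Lambda$.*

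*(c) A path of length $T$ is an experiment of index $12(1+T/\ell)$.*

*Proof.* Consider the process in $\mathbb R^{3p}$ given by

$$y_t=-\frac1\ell W\bar y_t+\eta_t,\qquad\bar y_t=\sum_{j=1}^\ell y_{t-j},\qquad\eta_t\sim N(0,I-W/\ell),$$

with state $z_t=(y_t,\dots,y_{t-\ell+1})$. Let $e=\ell^{-1/2}(1,\dots,1)^\top\in\mathbb R^\ell$. We claim that $N\{0,(I+ee^\top\otimes W)^{-1}\}$ is stationary for $z_t$.

After diagonalizing $W$, it suffices to check this for a scalar $w$. The state covariance is then $I+\theta ee^\top$ with $\theta=-w/(1+w)$. So $\bar y_t$ has variance $\ell/(1+w)$, and covariance $1/(1+w)$ with each of its summands. The recursion gives $\operatorname{cov}(y_t,y_{t-j})=\theta/\ell$ for $1\le j\le\ell$, and $\operatorname{var}(y_t)=1+\theta/\ell$. This proves the claim.

Next we change coordinates. Let $\varrho=Q^{-1/(4\ell)}$, so that $\varrho\le\rho^2$. Let $D=\alpha\operatorname{diag}(1,\varrho,\dots,\varrho^{\ell-1})$, where $\alpha>0$ makes $\sigma D^{-1}e$ a unit vector. Then $\alpha^2\le\sigma^2Q^{1/2}$. Take an orthogonal matrix $O$ with first row $\sigma e^\top D^{-1}$, and define $\zeta_t=(OD\otimes I)z_t$. Its covariance is

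$$\Gamma(W)=(OD\otimes I)(I+ee^\top\otimes W)^{-1}(OD\otimes I)^\top.$$

The first row of $OD$ is $\sigma e^\top$, which identifies the leading block. Also $\|\Gamma(W)\|_2\le2\alpha^2\le8\Lambda Q^{-1/2}\le\Lambda$. Differentiating the inverse completes the proof of (b).

Conjugate the companion matrix of $z_t$ by $D\otimes I$. The result has first block row $-\ell^{-1}(W,\varrho^{-1}W,\dots,\varrho^{1-\ell}W)$, and its other block rows are $\varrho$ times a shift. Its squared norm is at most

$$\varrho^2+\frac{Q^{1/2}\|W\|_2^2}{\ell}\le\varrho^2+\frac{Q^{-3/2}}{\ell}\le\varrho\le\rho^2,$$

because $\varrho-\varrho^2=\varrho^2(\varrho^{-1}-1)\ge Q^{-1/2}\log Q/(4\ell)$. Conjugation by $O\otimes I$ preserves the norm, so (a) holds.

The path $\zeta_1,\dots,\zeta_T$ is a fixed linear function of $(y_{2-\ell},\dots,y_T)$. With $x=w/\ell$, we have the identity

$$\frac{(y+x\bar y)^2}{1-x}=y^2+\frac{x}{1-x}(y+\bar y)^2-x\bar y^2.$$

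In the scalar case, the precision matrix of $(y_{2-\ell},\dots,y_T)$ therefore has the quadratic form

$$\sum_{t=2-\ell}^Ty_t^2+\frac w\ell\Big\{\bar y_2^2+\sum_{t=2}^T(y_t^2+2y_t\bar y_t)\Big\}+\sum_{j\ge2}\frac{w^j}{\ell^j}\sum_{t=2}^T(y_t+\bar y_t)^2.$$

So in general the precision is $I+\sum_jG_j\otimes W^j$. Each $G_j$ has entries in $[0,2/\ell]$, which vanish more than $\ell$ places from the diagonal. Hence $\|G_j\|_2\le6$ and $\|G_j\|_F^2\le12(1+T/\ell)$, proving (c). □

*Proof of Theorem 3.3.*

*Parameters.* For a small constant $c_1$, set

$$r'=\min(r,1/\Lambda),\qquad h'=(r'/M^2)^{1/\beta},\qquad a=c_1r'/M,$$

$$k=\Big\lfloor\min\Big(\frac{s}{2r'^{\,q}},\frac1{\Lambda r'}\Big)\Big\rfloor,\qquad p=\lfloor d^{1/3}\rfloor.$$

Then $h'\le\min(h_*,1)$ and

$$1\le k\le\max(1,1/r)\le n^\beta,\qquad ka\le\frac{c_1}{\Lambda M},\qquad kr'\ge\frac14\min(sr^{1-q},1/\Lambda).\tag{C.1}$$

For large $C_0$, we have $p\ge\max(p_0,3T)$ and $k\le p^{2/5}$, and $\Lambda n^gp^{-1/2}$ is as small as we wish.

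*One subject.* Let $\Sigma^\circ(W)=\sigma^2\operatorname{diag}\{(I+W)^{-1},I_{d-3p}\}$, which has norm at most $\Lambda$. Put $\ell=\min\{T,\lfloor(\tau-1)/8\rfloor\}$. If $\ell=0$ or $h'\le1/n$, use independent observations with covariance $\Sigma^*(W):=\Sigma^\circ(W)$.

Otherwise, let $U:\mathbb R^{3p\ell}\to\mathbb R^d$ be an isometry that keeps the first $3p$ coordinates and spreads each other coordinate evenly over its own $p$ coordinates. This is possible since $3Tp^2\le d$. Use the process $U\zeta_t$ from Lemma C.2, plus independent white noise of covariance $\sigma^2(I-UU^\top)$.

This process satisfies (C2), and we call its covariance $\Sigma^*(W)$. The difference $\Sigma^*(W)-\Sigma^\circ(W)$ equals $UEU^\top$ for a matrix $E$ with zero leading block. By Lemma C.2(b), the entries of $\Sigma^*(tW)-\Sigma^\circ(tW)$ and their first $g$ derivatives in $t$ are therefore bounded by $C\Lambda p^{-1/2}$.

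*The covariance function.* Fix a smooth $\phi:\mathbb R\to[0,1]$ supported in $(-1/4,1/4)$, with $\phi(0)=1$. Let $t(u)=\phi\{(u-u_0)/h'\}$ and $\psi(u)=\phi\{n(u-u_0)\}$. For $W\in\mathcal W$, define

$$\Sigma(u)=\psi(u)\,\Sigma^\circ\{t(u)W\}+\{1-\psi(u)\}\,\Sigma^*\{t(u)W\}.$$

Since $\psi(u_i)=0$, subject $i$ can follow the process above with parameter $t(u_i)W$. Set $A(u)=0$ at unobserved labels. Positive definiteness and (C2) follow by convexity.

At the target, $\Omega=(M/2)\operatorname{diag}(I+W,I)$. It satisfies (C3), because $ka\le1$ and $M^q+kr'^{\,q}\le s$.

To verify (C1), note that $\|WY\|_{\max}\le a\|Y\|_1$ for any $Y$, and that $\|(I+tW)^{-1}\|_1\le2$. So $(I+tW)^{-1}-I$ and its first $g$ derivatives in $t$ have entries bounded by $Ca$. Since $\sigma^2a=2c_1h'^{\,\beta}$, the $l$th derivative of $\Sigma^\circ\{t(u)W\}-\sigma^2I$ has entries bounded by $Cc_1h'^{\,\beta-l}$, for $0\le l\le g$. Treating $|u-u'|\le h'$ and $|u-u'|>h'$ separately gives (C1) for this function, with constant $Cc_1\le L/2$.

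The remainder $(1-\psi)(\Sigma^*-\Sigma^\circ)$ vanishes unless $h'>1/n$. In that case its first $g$ derivatives have entries bounded by $C\Lambda n^gp^{-1/2}\le L/2$. The model thus belongs to $\mathcal P(u_0)$.

*The index.* If $h'\le1/n$, then all $t(u_i)$ vanish and the index is zero. Otherwise $h_*>1/n$, and at most $2nh'$ subjects have $t(u_i)\ne0$. Each has index $C(1+T/\tau)$. Indeed, $\ell=0$ implies $\tau<9$, while $\ell\ge1$ implies $\ell=T$ or $\tau\le17\ell$.

The total index $m$ therefore satisfies

$$ma^2\le Cc_1^2NM^2h'^{\,2\beta+1}\le Cc_1^2\log d\le c_0\log p$$

for small $c_1$. Apply Lemma C.1 to the leading block of $(2/M)\bar\Omega-I$. Part (a) gives spectral norm error at least $c_1kr'/6$, and (C.1) yields the first claim.

The matrices in part (b) give distinct graphs. Their precision matrices are $c_1r'/2$ apart in max norm, and all their nonzero entries are at least $c_1r'/2$. This proves the other two claims. □

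**Remark C.3.** The innovations in Lemma C.2 are singular when $\ell>1$, but this is inessential. Add $\iota\chi_t$ to the shifted blocks of the recursion for $z_t$, where $\iota>0$ and the $\chi_t$ are independent standard normal vectors. The transition matrix is unchanged and the innovations become nonsingular.

As $\iota\to0$, the stationary covariance and its derivatives converge, so the slack in (C1) and (C2) keeps the model in the class. The path is a function of $\{z_1,(y_t,\chi_t)_{t\ge2}\}$ that does not involve $W$. The law of this vector converges in total variation to $P_W\otimes N(0,I)$. Since $\mathcal W$ is finite and $1/5<1/4$, Theorem 3.3 also holds when the innovations are required to be nonsingular.

# D Proof of Theorem 3.4

We need dynamics without hidden coordinates. The standard Crank–Nicolson discretization of the Ornstein–Uhlenbeck process provides them.

**Lemma D.1.** *For symmetric $W$ with $\|W\|_2\le1/100$, there is a stationary Gaussian autoregression with covariance $(I+W)^{-1}$ and transition norm at most $\rho$. Its path of length $T$ has index $8\{1+T(1-\rho)\}$.*

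*Proof.* If $\rho\le1/2$, take independent observations, for which $G_1=I_T$. Otherwise let $\delta=2(1-\rho)/(1+\rho)$, $\Theta=I+W$ and $A=(I-\delta\Theta)(I+\delta\Theta)^{-1}$. Take innovation covariance $\Theta^{-1}(I-A^2)$. The eigenvalues of $\delta\Theta$ lie in $[\delta/2,1]$, so $\|A\|_2\le\rho$.

Along an eigenvector of $\Theta$ with eigenvalue $\theta$, the precision of the path has the quadratic form

$$\frac1{4\delta}\sum_{t=2}^T(x_t-x_{t-1})^2+\frac\theta2(x_1^2+x_T^2)+\frac{\delta\theta^2}4\sum_{t=2}^T(x_t+x_{t-1})^2=:x^\top(F_0+\theta F_1+\theta^2F_2)x.$$

The matrix $F=F_0+F_1+F_2$ is the precision of a path with unit variances. Whitening by $F^{1/2}$ gives the form $J(W)$, with

$$G_1=F^{-1/2}(F_1+2F_2)F^{-1/2},\qquad G_2=F^{-1/2}F_2F^{-1/2},$$

and $G_j=0$ for $j>2$. Here $0\preceq G_2\preceq G_1\preceq2I$. Taking expectations of the quadratic forms at $\theta=1$ gives $\operatorname{tr}G_1\le1+2T\delta$. Hence $\|G_j\|_F^2\le2+4T\delta\le8\{1+T(1-\rho)\}$. □

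*Proof of Theorem 3.4(i).* For the upper bound, only the case $r_0<r$ is new. The matrix $S=\widehat\Sigma_i$ is unbiased. For $v=\Omega e_j$,

$$|v^\top A(u_0)^l\Sigma(u_0)v|=|v^\top A(u_0)^le_j|\le M\rho^l.$$

Lemma A.2, with $nh=1$ and $\tau=1/(1-\rho)$, then gives (3.3) with $\varepsilon=r_0/M$ and no bias terms. Appendix B applies with $r_0$ in place of $r$.

For the lower bound, repeat Appendix C with $r'=\min(r,r_0,1/\Lambda)$. Now $k\le\max\{n^\beta,(1+T)^{1/2}\}\le p^{2/5}$. The subject at $u_0$ has covariance $\Sigma^\circ(W)$. Give its first $3p$ coordinates the dynamics of Lemma D.1, scaled by $\sigma$, and let the others be white noise.

All other subjects have $\psi(u_i)=0$ and are treated as before. The subject at $u_0$ adds at most $8\{1+T(1-\rho)\}a^2\le8c_1^2\log d$ to $ma^2$, so Lemma C.1 still applies. □

*Proof of Theorem 3.4(ii).* For the upper bound, fix $i$ with $w_i\ne0$. Let $v=\Omega e_j$ and $v'=v-\Omega(u_i)e_j$. Then $\|v'\|_1\le2M$ and $\Sigma(u_i)v'=\{\Sigma(u_i)-\Sigma(u_0)\}v$. Consequently

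$$v'^\top\Sigma(u_i)v'\le CM^2h_*^\beta=Cr\le C/\Lambda.$$

It follows that

$$\|\Sigma(u_i)v\|_2=\|e_j+\Sigma(u_i)v'\|_2\le1+\{\Lambda\,v'^\top\Sigma(u_i)v'\}^{1/2}\le C.$$

Thus $|v^\top A(u_i)^l\Sigma(u_i)v|\le CM\rho^l$. Lemma 3.1 therefore holds with $\tau=1/(1-\rho)$ at $h=h_*$, and Appendix B applies unchanged.

For the lower bound, repeat Appendix C with $p=\lfloor d/3\rfloor$ and $\Sigma(u)=\Sigma^\circ\{t(u)W\}$, using Lemma D.1 for every subject. Then (C3) holds at every $u$, and each subject has index $8(1+T/\tau)$. Since $\beta\le1$,

$$k\le\max(1,1/r)\le N^{1/3}\le(2d)^{1/3}\le p^{2/5}$$

when $d\ge\max(nT,C_0)$. The rest of the argument is the same. □
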